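# Breaking of the duality between cooperation and defection in the limit of long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every strategy of the iterated prisoner's dilemma has a dual, obtained by exchanging cooperation and defection. If mutation treats the two alike, neutral evolution gives a cooperation rate of exactly one half. Here, we determine how selection breaks this tie among all memory-$n$ strategies as $n\to\infty$, for a fixed positive error rate and for mutation that redraws responses independently. The excess of cooperation is of order $4^{-n}$, and we find its coefficient exactly. For rare mutation in a fixed population with structure coefficient $\sigma$, at any fixed strength of selection, the coefficient has the sign of $\sigma(b-c)-\rho(b+c)$, where $b$ is the benefit, $c$ is the cost, and $\rho$ is explicit. Consider a well-mixed population with mutants drawn independently of the resident. If its size is subsequently sent to infinity and the error rate to zero, the critical ratio $b/c$ tends to $1$ for deterministic strategies and to $11$ for uniformly sampled stochastic ones. We also obtain the coefficient for the Moran process at any mutation probability between zero and one. By contrast, replicator dynamics with mutation, started from random strategies, favors defection at every positive cost. This holds for times polynomial in $n$, and indefinitely if mutation is strong.

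## I. Introduction

Costly help can persist among selfish individuals who meet repeatedly. The standard model is the iterated prisoner's dilemma (IPD) [1]. Let us write a move as $a=+1$ for cooperation and $a=-1$ for defection. A player who chooses $a$ against $a'$ earns

$$p_0+\tfrac12(ba'-ca)+\delta\,aa',\qquad 0<c<b. \tag{1}$$

For $\delta=0$ and $p_0=(b-c)/2$, this is the donation game with benefit $b$ and cost $c$. Every prisoner's dilemma has the form (1), with payoffs ranging over an interval of length $b+c$, and we allow any of them.

We call the pair of moves in one round a *letter*. A *history* $h$ is a word of $n$ letters, so there are $4^n$ histories. The same history seen by the co-player is denoted by $\bar h$. Each move is reversed by mistake with a fixed probability $e\in(0,1/2)$. A memory-$n$ strategy is then an array $\xi=(\xi_h)$ with $|\xi_h|\le 1-2e$, where $(1+\xi_h)/2$ is the effective probability to cooperate after $h$.

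When $\xi$ meets $\eta$, the histories form a Markov chain $M$. From $h$, it drops the oldest letter and appends $(a,a')$ with probability

$$\tfrac14(1+a\xi_h)(1+a'\eta_{\bar h}). \tag{2}$$

Let $v$ be its unique stationary distribution. The mean move of the first player is $s(\xi,\eta)=\sum_h v_h\xi_h$, and the mean product of the two moves is $m(\xi,\eta)=\sum_hv_h\xi_h\eta_{\bar h}$. The long-term payoff is

$$p_{\xi\eta}=p_0+\tfrac12\left[b\,s(\eta,\xi)-c\,s(\xi,\eta)\right]+\delta\,m(\xi,\eta). \tag{3}$$

Baek, Yi, and Jeong studied the replicator dynamics (RD) of unconditional cooperation, unconditional defection, and tit-for-tat in the donation game [2]. They found that exchanging the first two strategies reverses time, and that weak mutation tips the balance toward cooperation when $c/b<(1-2e)/3$. They also suggested starting from a larger strategy set, defined for example by memory length.

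The symmetry behind their observation exists for every memory [3,4]. The dual of $\xi$ is $\xi^*_h=-\xi_{-h}$, where $-h$ has all moves reversed. Equation (2) gives

$$s(\xi^*,\eta^*)=-s(\xi,\eta),\qquad m(\xi^*,\eta^*)=m(\xi,\eta). \tag{4}$$

Less is known about the direction in which evolution breaks this symmetry. General weak-selection criteria are available [5,6], but they involve averages over the whole strategy space. These have been evaluated for reactive and memory-one strategies [7]. Longer memory has been studied through equilibrium or robustness conditions and through simulation [8–11]. To our knowledge, the averages have not been determined for long memory.

By a *random strategy* we mean one whose $4^n$ entries are drawn independently from a fixed symmetric law $\nu$ on $[-(1-2e),1-2e]$, with variance $w>0$. A uniformly chosen deterministic strategy has $w=(1-2e)^2$. Uniformly distributed intended probabilities give $w=(1-2e)^2/3$. A random strategy has the same law as its dual. We consider three dynamics.

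*Rare mutation* [12]. A resident $\xi$ produces a mutant $\eta$, in which each entry is independently kept with probability $z\in[0,1)$ and otherwise redrawn from $\nu$. The mutant replaces the resident with probability $\phi(p_{\eta\eta},p_{\eta\xi},p_{\xi\eta},p_{\xi\xi})$. Here $\phi$ is any fixed $C^2$ function with values in $(0,1)$. It encodes the population structure, the update rule, and the strength of selection. Let $\phi_0$ be its value and $\phi_1,\dots,\phi_4$ its partial derivatives at $(p_0,p_0,p_0,p_0)$. We assume $\phi_2>\phi_3$. Then $\sigma=(\phi_1-\phi_4)/(\phi_2-\phi_3)$ is the structure coefficient of Ref. [6].

*Moran process.* Each of $N\ge2$ individuals earns its average payoff $f_j$ against the others. A parent is chosen with probability proportional to $\exp(\beta f_j)$, where $\beta>0$. Its offspring replaces a uniformly chosen individual, possibly the parent. With probability $\mu\in(0,1)$, the offspring carries a new random strategy. We put $\theta=N\mu/(1-\mu)$.

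*RD with mutation.* The population has density $x_t(\xi)$ with respect to the law of a random strategy. For $\mu>0$, it obeys

$$\dot x=(f-\bar f)\,x+\mu(1-x),\qquad f(\xi)=\mathbb E_\eta[p_{\xi\eta}\,x(\eta)],\qquad \bar f=\mathbb E[fx]. \tag{5}$$

Let $\Gamma$ be the frequency of cooperation minus that of defection in the games played within the population. In the first two models we average it over the stationary state. Without selection, $\Gamma=0$ exactly, by Eq. (4). We will calculate $\lim_{n\to\infty}4^n\Gamma$ with all other parameters fixed. The main step is a limit theorem for games between random strategies.

## II. Stationary-state Structure

We write $A\lesssim B$ if $|A|\le n^CB$ for some constant $C$ and all large $n$. We call a random variable $Z=Z_n$ *tiny* if $|Z|\lesssim1$ surely and if, for every $K$, there is $C$ such that

$$\Pr\left(|Z|>n^C2^{-n}\right)\le\exp(-n^K)$$

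for large $n$. By Markov's inequality, all conditional expectations of a tiny variable are tiny, with common constants.

**Theorem 1.** *Let the vectors $(\xi_h,\eta_h,\xi'_h,\eta'_h)$ be independent for different $h$, with a fixed common law of mean zero on $[-(1-2e),1-2e]^4$. The four components may depend on each other arbitrarily. Put $u=\mathbb E[\xi_h\xi'_h]$ and $u'=\mathbb E[\eta_h\eta'_h]$. Then $s(\xi,\eta)$ and $m(\xi,\eta)$ are tiny, and*

$$\lim_{n\to\infty}4^n\,\mathbb E\left[s(\xi,\eta)\,s(\xi',\eta')\right]=F(u,u')\equiv\frac{3u}{4-(1+u)(1+u')}. \tag{6}$$

The proof is in the Appendix. The theorem covers self-play as well as games between a resident and a related mutant. Let us define

$$V=F(w,w),\qquad \rho=\frac{F(w,0)}{F(w,w)}=\frac{(1-w)(3+w)}{3-w}. \tag{7}$$

For independent random strategies $\xi^1,\xi^2,\dots$ and any indices, equal or not, Eq. (6) reads

$$4^n\,\mathbb E\left[s(\xi^i,\xi^j)\,s(\xi^k,\xi^l)\right]\to V\left[\rho\,\mathbf 1_{i=k}+(1-\rho)\,\mathbf 1_{i=k}\mathbf 1_{j=l}\right]. \tag{8}$$

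Thus a fraction $\rho$ of the variance is indiscriminate generosity. The rest is a separate attitude toward each type of co-player, including one's own type.

Selection could in principle concentrate the population on atypical strategies. The next lemma excludes this in the first two models. Let $\Pi$ and $\Pi_0$ be the stationary laws with and without selection, with averages $\langle\cdot\rangle$ and $\langle\cdot\rangle_0$. Neutrality means $\phi\equiv\phi_0$ or $\beta=0$. These laws exist and are unique by Doeblin's condition, because mutation can renew the whole state. For rare mutation, the averages also run over the next mutant.

**Lemma 1.** *If $Z$ and $Z'$ are tiny under $\Pi_0$, then $\langle ZZ'\rangle-\langle ZZ'\rangle_0\lesssim 8^{-n}$.*

*Proof.* Let $E$ be the event that nothing inherited from the initial state remains after $L=n^2$ steps. Under rare mutation, each entry is replaced at each step with probability at least $(1-z)\min\phi$, where the minimum is over feasible payoffs. In the Moran process, $N$ steps replace everyone by mutants with probability at least $(\mu/N)^N$. Hence $\Pr(E^c)\le\exp(-c_1n^2)$ for some $c_1>0$, with or without selection.

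Under neutrality, the random choices driving the process are independent of the initial state, and on $E$ they determine the final state. The law of the final state restricted to $E$ is therefore at most $\Pi_0$. Selection changes the law of the choices in one step by a density bounded by a constant $C_1$. Consequently,

$$\Pi\le C_1^{\,n^2}\,\Pi_0+\left(\text{a measure of mass at most }\exp(-c_1n^2)\right).$$

It follows that $Z$, $Z'$, and all payoff deviations from $p_0$ are $\lesssim2^{-n}$ outside an event of $\Pi$-probability $O(\exp(-c_1n^2))$.

In particular, one step with selection and one neutral step, both started from $\Pi$, differ by $\lesssim2^{-n}$ in total variation. Therefore $L$ neutral steps move $\Pi$ by $\lesssim 2^{-n}$. They also bring it within $O(\exp(-c_1n^2))$ of $\Pi_0$, so $\|\Pi-\Pi_0\|\lesssim2^{-n}$. Since $ZZ'\lesssim4^{-n}$ outside the exceptional events, the claim follows. ∎

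We begin with rare mutation.

**Theorem 2.** *In the rare-mutation model,*

$$\lim_{n\to\infty}4^n\Gamma=\frac{(\phi_2-\phi_3)V}{2\phi_0}\left[\sigma(b-c)-\rho_z(b+c)\right], \tag{9}$$

*where*

$$\rho_z=(1-w)(3+w)\sum_{k\ge0}\frac{(1-z)z^k}{4-(1+wz^k)(1+wz^{k+1})}. \tag{10}$$

*For mutants independent of the resident, $z=0$ and $\rho_0=\rho$.*

*Proof.* Put $d(\xi)=s(\xi,\xi)$, so that $\Gamma=\langle d\rangle$ and $\langle d\rangle_0=0$. Let $\mathcal T$ be the operator that averages over one mutation, and let $\Phi=\sum_{k\ge0}\mathcal T^kd$.

After $k$ mutations, some original entry survives with probability at most $4^nz^k$. Hence $|\mathcal T^kd|\le2\cdot4^nz^k$, and the terms with $k\geq n^2$ sum to less than $2^{-n}$ for large $n$. Every other term is a conditional expectation of a tiny variable. Thus $\Phi$ is tiny under $\Pi_0$, and $\Phi-\mathcal T\Phi=d$.

Stationarity means $\langle\phi\,[\Phi(\eta)-\Phi(\xi)]\rangle=0$, which is equivalent to

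$$\phi_0\Gamma=\left\langle(\phi-\phi_0)\,[\Phi(\eta)-\Phi(\xi)]\right\rangle .$$

By Lemma 1 we may use the neutral average, and then linearize $\phi$, at a cost $\lesssim8^{-n}$. Under neutrality the pair $(\xi,\eta)$ is exchangeable, so

$$\phi_0\Gamma=(\phi_2-\phi_3)\left\langle\left[\sigma(p_{\eta\eta}-p_{\xi\xi})+p_{\eta\xi}-p_{\xi\eta}\right]\Phi(\eta)\right\rangle_0+o(4^{-n}).$$

The terms with $\delta$ vanish, because $m$ is even and $\Phi$ is odd under duality. By Eq. (3), the remaining average is

$$\frac{\sigma(b-c)}2\left\langle[d(\eta)-d(\xi)]\Phi(\eta)\right\rangle_0-\frac{b+c}2\left\langle[s(\eta,\xi)-s(\xi,\eta)]\Phi(\eta)\right\rangle_0 .$$

The first average equals $\langle d\,(\Phi-\mathcal T\Phi)\rangle_0=\langle d^2\rangle_0\sim4^{-n}V$.

In the second, $\mathcal T^kd(\eta)$ is the conditional mean of $s(\zeta,\zeta)$, where $\zeta$ arises from $\eta$ by $k$ further mutations. An entry of $\zeta$ has covariance $wz^k$ with that of $\eta$, and $wz^{k+1}$ with that of $\xi$. By Theorem 1, $4^n$ times the $k$th term tends to

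$$F(wz^k,wz^{k+1})-F(wz^{k+1},wz^k).$$

These limits add up to $V\rho_z$.

It remains to exchange the limit and the sum. In the orthogonal (Hoeffding) decomposition of a function of independent entries, $\mathcal T$ multiplies a component involving $j$ entries by $z^j$. As $d$ has mean zero, $\|\mathcal T^kd\|_2\le z^k\|d\|_2$. The Cauchy–Schwarz inequality and Theorem 1 then give a summable bound. ∎

With more frequent mutation, several strategies are present at once. Let

$$G(\xi)=\mathbb E_\eta\, s(\xi,\eta),\qquad R(\xi)=\mathbb E_\eta\, s(\eta,\xi)$$

measure what $\xi$ gives to and receives from a random strategy.

**Theorem 3.** *In the Moran process,*

$$\lim_{n\to\infty}4^n\Gamma=\frac{\beta V}{4(1+\theta)}\Big\{(1-\rho)(N-2)J\,(b-c)-2\rho\,[b+(N-1)c]\Big\}, \tag{11}$$

*where*

$$J=\frac{(1+\theta)(6+\theta)+\theta^2(5+\theta)/N}{(1+\theta)(2+\theta)(3+\theta)} .$$

*Proof.* Let $s_{ij}$ be the value of $s$ for the strategies of individuals $i$ and $j$, and let $\bar s$ be its average over $i\ne j$. Then $\Gamma=\langle\bar s\rangle$. Put $d_i=s_{ii}$, and let a bar over a one-index quantity denote its population average.

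Let $\pi_j$ be the probability that $j$ is the parent. After rescaling time by $N^2/(1-\mu)$, individual $i$ copies $j$ at rate $N\pi_j$ and mutates at rate $\theta$. The neutral generator $\mathcal L_0$ multiplies each of $\bar d$, $\bar G$, and $\bar R$ by $-\theta$, and

$$\mathcal L_0\bar s=2(\bar d-\bar s)+\theta(\bar G+\bar R-2\bar s).$$

Hence $\Psi=\bar s+2\bar d/\theta+\bar G+\bar R$ satisfies $\mathcal L_0\Psi=-2(1+\theta)\bar s$.

Write $\Sigma_j=\sum_{k\ne j}(s_{jk}+s_{kj})$. When $i$ copies $j$, the quantity $N(N-1)\bar s$ changes by $\Sigma_j-\Sigma_i+2s_{jj}-s_{ij}-s_{ji}$. Summed over $i\neq j$, the change of $\Psi$ therefore equals

$$\psi_j=\frac1N\sum_{k=1}^N(s_{jk}+s_{kj})+\frac2\theta d_j+G_j+R_j,$$

up to a term independent of $j$. Stationarity gives the exact identity

$$2(1+\theta)\Gamma=\Big\langle\sum_j(N\pi_j-1)\psi_j\Big\rangle .$$

We apply Lemma 1, linearize $N\pi_j-1$ to $\beta(f_j-\bar f)$, and remove the terms with $\delta$ by duality. The result is

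$$\Gamma=\frac{\beta}{4(1+\theta)}\,N\left\langle(bs_{21}-cs_{12})(\psi_1-\bar\psi)\right\rangle_0+o(4^{-n}). \tag{12}$$

Group the individuals into families according to their most recent mutant ancestor. Under neutrality, different families carry independent random strategies. Backward in time, each pair of lineages merges at rate $2$, and each lineage meets a mutation at rate $\theta$. The partition therefore has the Ewens law with parameter $\theta$ [13]. In particular, two individuals are in one family with probability $1/(1+\theta)$. We condition on the partition and apply Eq. (8), representing $G$ and $R$ by one additional independent strategy.

The first term of Eq. (8) is the covariance of a model in which $s_{ij}=y_i$, with one independent standardized variable per family. There, $\psi_1-\bar\psi=2(1+\theta)(y_1-\bar y)/\theta$. The factor $N\langle\cdots\rangle_0$ in Eq. (12) becomes $-2[b+(N-1)c]$.

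The second term corresponds to one independent standardized variable per ordered pair of families, with $G=R=0$. Let $x_i$ be the frequency of the family of $i$. Both $s_{12}$ and $s_{21}$ have conditional covariance with $\psi_1-\bar\psi$ equal to

$$\begin{cases}2x_1(1-x_1)+2(1-x_1)/\theta&\text{if 1 and 2 are in one family,}\\ x_2(1-2x_1)&\text{otherwise.}\end{cases}$$

The other $N-2$ individuals are allocated by a Pólya urn, with initial weights $(2,\theta)$ in the first case and $(1,1,\theta)$ in the second. The respective means of these covariances are

$$\frac{4\theta(N-2)(N+\theta)}{N^2(2+\theta)(3+\theta)}+\frac{2(N-2)}{N(2+\theta)}\qquad\text{and}\qquad\frac{(1+\theta)(N-2)(N+\theta)}{N^2(2+\theta)(3+\theta)} .$$

With weights $1/(1+\theta)$ and $\theta/(1+\theta)$, they average to $(N-2)J/N$. The factor $N\langle\cdots\rangle_0$ thus becomes $(N-2)J(b-c)$. Combining the two contributions as in Eq. (8) proves Eq. (11). ∎

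Finally, we return to an infinite population, as in Ref. [2].

**Theorem 4.** *Let $x_t$ solve Eq. (5) with $x_0\equiv1$. For every $K\geq 1$, uniformly over $0\le t\le n^K$,*

$$4^n\Gamma(t)=-\frac{3cw}{2(3-w)}\,\frac{1-\exp(-\mu t)}{\mu}+o(1). \tag{13}$$

*If $\mu>b+c$, this holds uniformly over all $t\ge0$.*

*Proof.* Equation (5) preserves $x\ge0$ and $\mathbb Ex=1$. Since $|f-\bar f|\le b+c$, we have $x\le\exp[(b+c)t]$. If $\mu>b+c$, we also have $x\le\mu/(\mu-b-c)$. At all times under consideration, then, $x\le\exp(n^{K+1})$.

By Theorem 1, we can choose $\epsilon=n^C2^{-n}$ so that $|s|$ and $|p-p_0|$ are at most $\epsilon$ outside a set of pairs of probability $\exp(-n^{K+3})$. Call $\xi$ exceptional if it forms such a pair with a random strategy, in either order, with probability above $\exp(-n^{K+2})$. Exceptional strategies have probability at most $\exp(-n^{K+2})$. Even after weighting by $x$, these sets contribute only $o(\epsilon^3)$ to the averages below.

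For every other $\xi$, we have $f-\bar f=O(\epsilon)$, so Eq. (5) gives $x-1=O(\epsilon)$. Substituting this back, with $f_0(\xi)=\mathbb E_\eta\,p_{\xi\eta}$, we obtain

$$x_t-1=\frac{1-\exp(-\mu t)}{\mu}\,(f_0-\mathbb Ef_0)+O(\epsilon^2).$$

Now $\Gamma=\mathbb E[s(\xi,\eta)x(\xi)x(\eta)]=\mathbb E[(G+R)(x-1)]+O(\epsilon^3)$. Duality removes the even part of $f_0$, leaving

$$\Gamma(t)=\frac{1-\exp(-\mu t)}{2\mu}\,\mathbb E\left[(G+R)(bR-cG)\right]+O(\epsilon^3). \tag{14}$$

By Theorem 1, $4^n\mathbb EG^2\to3w/(3-w)$, whereas $4^n\mathbb ER^2$ and $4^n\mathbb E[GR]$ tend to zero. ∎

## III. Numerical Results

Let us evaluate these formulas. No simulation is involved, and every further limit is taken after $n\to\infty$. For a large well-mixed population with fixed $\theta$, the coefficient in Eq. (11) changes sign at

$$\left(\frac bc\right)^{*}=1+\frac{2(1-w)(3+w)}{w(1+w)}\cdot\frac{(2+\theta)(3+\theta)}{6+\theta}. \tag{15}$$

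Cooperation is favored above this ratio, and defection below it.

**Table I.** Critical ratios from Eq. (15).

| Strategies | $\rho$ | $\theta\to0$ | $\theta=1$ | $\theta=10$ |
|---|---|---|---|---|
| deterministic, $e\to0$ | 0 | 1 | 1 | 1 |
| deterministic, $e=0.01$ | 0.077 | 1.17 | 1.29 | 2.62 |
| deterministic, $e=0.05$ | 0.331 | 1.99 | 2.69 | 10.6 |
| uniform stochastic, $e\to0$ | 5/6 | 11 | 18.1 | 98.5 |
| uniform stochastic, $e=0.01$ | 0.842 | 11.7 | 19.3 | 105 |

Axelrod's payoffs $(3,0,5,1)$ have $b=7/2$ and $c=3/2$. As $\theta\to0$, deterministic strategies then favor cooperation for error rates below about $0.0635$. Uniform stochastic strategies favor defection at every error rate.

Theorem 2 gives the effect of population structure. A well-mixed population has $\sigma=(N-2)/N$ [6]. With $z=0$ and uniform stochastic strategies, it therefore favors defection at every $b/c$ when $N\le12$. Death–birth updating on a large regular graph of degree $k$ has $\sigma\to(k+1)/(k-1)$ [6]. The one-shot condition $b/c>k$ [14] is then replaced by

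$$\frac bc>\frac{kB+1}{k+B},\qquad B=\frac{1+\rho_z}{1-\rho_z}.$$

For small mutational steps, $z\to1$, Eq. (10) is a Riemann sum with limit

$$\frac{(1-w)(3+w)}{4w}\ln\frac{3+w}{3(1-w)} .$$

At $w=1/3$, this changes $B$ from $11$ to about $12.46$.

## IV. Discussion and Summary

It is instructive to compare Eq. (14) with the three strategies of Ref. [2]. Averaging uniformly over those three gives $R=(1-2e)G/3$. The expectation in Eq. (14) is then positive precisely when $c/b<(1-2e)/3$, the same condition as was found there. Generosity is repaid in that set because tit-for-tat makes up a third of it. Among random strategies of long memory, $R$ is negligible compared with $G$, and the benefit drops out of Eq. (13).

Finite populations offer another route to cooperation. By Eq. (8), what two unrelated strategies give each other is asymptotically uncorrelated, but each still treats different types differently. A strategy that happens to treat its own type well gains whenever it meets relatives. At the level of second moments, long memory thus acts like a secret handshake or a phenotypic tag [15,16], with weight $1-\rho$. Mutation dilutes relatives, and the threshold in Eq. (15) rises accordingly.

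The results have definite limits. The excess of cooperation is exponentially small, so they give the direction of selection, as the usual weak-selection criteria do. They do not cover population sizes or selection strengths that grow with $n$, or RD with weak mutation at arbitrarily late times. In those regimes, rare and highly organized strategies may take over. The proofs also need $e>0$, and the entries $e\to0$ in Table I need not describe error-free play.

In summary, we have obtained the limiting covariances of games among random memory-$n$ strategies, and from them exact long-memory thresholds for cooperation. Under rare mutation, the effect of long memory on the threshold is to replace the structure coefficient $\sigma$ by $\sigma/\rho_z$.

## Appendix: Derivation of Eq. (6)

We prove Theorem 1. Histories will also be called *sites*, and the collection of all entries is the *environment*. Given the environment, $X$ and $X'$ are independent walks with the matrices $M$ and $M'$ of $(\xi,\eta)$ and $(\xi',\eta')$. The symbol $\mathbb P$ averages over both the walks and the environment. We reveal the environment along the walks, a method used for sparse random digraphs in Ref. [17]. Here the graph is the fixed de Bruijn graph, and events of probability $4^{-n}$ must be resolved.

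Write $h\sim g$ if $h\in\{g,\bar g\}$. A letter or site is *symmetric* if exchanging the players leaves it unchanged. Put $\alpha=1-2e(1-e)$, so that $1/2<\alpha<1$, and put $t_0=n^2$. By Eq. (2), any given letter has conditional probability at most $\alpha$. So does the event that the next letter is symmetric. This gives a bound valid in every environment:

**(∗)** The probability that $k$ consecutive letters each equal a value determined before that letter is drawn is at most $\alpha^k$. So is the probability that all of them are symmetric.

All estimates below are uniform in the starting points.

**Lemma A1.** *Let $W$ be a set of sites closed under $h\mapsto\bar h$, and fix the environment on $W$ arbitrarily. Call time $i$ fresh if $X_i\notin W$ and $X_i\not\sim X_j$ for all $j<i$. If $|W|\lesssim1$ and $t_0\le t\lesssim1$, then $\mathbb P(t\text{ is not fresh})\lesssim4^{-n}$.*

*Proof.* At a fresh time, the entries in Eq. (2) have not been revealed. In the next letter $(a,a')$, the move $a$ is therefore a fair sign, independent of $aa'$. The product $aa'$ has mean $\chi=\mathbb E[\xi_h\eta_h]$ if the current site is symmetric, and mean zero otherwise.

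Take independent fair signs $\varepsilon_i$ and uniform variables $U_i$ on $[0,1]$. After a fresh time $i-1$, generate the $i$th letter as follows. Set $a=\varepsilon_i$. Set $aa'=1$ when $U_i<1/2$ and $aa'=-1$ otherwise, with $1/2$ replaced by $(1+\chi)/2$ at a symmetric site. Then draw the newly revealed entries from their conditional law given the letter. At other times use Eq. (2) with independent randomness. Let $Y$ be a reference walk that always follows the first rule, with the same $\varepsilon_i$ and $U_i$. Start it at a site whose last letter is not symmetric.

Suppose that $n$ consecutive times are fresh and that neither walk is at a symmetric site at those times. Both walks then append the same $n$ letters, so they meet. By (∗), given the past up to time $i_0$, this fails for the times in $[i_0+n,i_0+2n)$ with probability at most

$$n(|W|+2t+2)\alpha^n\le\alpha^{n/2}.$$

There are $\lfloor n/2\rfloor$ successive attempts by time $t_0$. Except with probability less than $4^{-n}$, the walks thus meet at some time in $[2n,t_0]$.

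After meeting, they agree up to and including the next time $i$ that is not fresh. If $t$ is not fresh, then $i\le t$, and either $Y_i\in W$ or $Y_i\sim X_j$ for some $j<i$. This is a union of at most $t(|W|+2t)$ events. Each requires $n$ consecutive letters of $Y$ to equal values determined before they are drawn.

Let $A$ be the event that $n$ consecutive variables among $U_1,\dots,U_t$ are below $1/2$. Its probability is at most $t2^{-n}$. Outside $A$, the walk $Y$ visits no symmetric site, so its letters coincide with the independent uniform letters given by the threshold $1/2$. These match the required values with probability $4^{-n}$. On $A$, condition on all the $U_i$. The signs $\varepsilon_i$ must still match, which has probability $2^{-n}$. Each event in the union thus has probability at most $(t+1)4^{-n}$. ∎

**Lemma A2.** *For every $K\geq1$ there is $C$ such that, with probability at least $1-\exp(-n^K)$, we have $M^t(h,g)\le n^C4^{-n}$ for all $h$, $g$, and $t\ge t_0$. On this event, also $v_g\le n^C4^{-n}$.*

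*Proof.* Run $k=\lceil n^{K+1}\rceil$ walks of length $t_0$ from $h$, one after another, in the same environment. For each walk, apply Lemma A1 with $W$ consisting of $g$, $\bar g$, and the sites already revealed. This gives

$$\mathbb E\left[M^{t_0}(h,g)^k\right]\le\left(n^{C'}4^{-n}\right)^k.$$

Hence $M^{t_0}(h,g)>3n^{C'}4^{-n}$ has probability at most $3^{-k}$. Take a union bound over the $16^n$ pairs. The rows of later powers of $M$, and $v$ itself, are averages of rows of $M^{t_0}$. ∎

Call an environment *regular* if Lemma A2, with $K=2$, holds for both $M$ and $M'$. The other environments are negligible in the next proof.

**Lemma A3.** *Let $\gamma=(1+u)(1+u')$ and $3n^2\le t\lesssim1$. Then*

$$4^n\,\mathbb P(X_t=X'_t)\to\frac3{4-\gamma},\qquad 4^n\,\mathbb E\left[\xi_{X_t}\xi'_{X'_t}\right]\to\frac{3u}{4-\gamma}. \tag{A1}$$

*Proof.* Let $O_t$ consist of the sites $X_i,\bar X_i,X'_i,\bar X'_i$ with $i<t$. Given both paths up to time $t$, the entries outside $O_t$ keep their original product law and are independent of those inside.

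Let $B_t$ be the event that $X_t=\bar X'_t$, or that one of $X_t,X'_t$ is symmetric or lies in $O_t$. Let $A_{k,t}$ be the event that the last $k$ letters of $X_t$ and $X'_t$ agree. We claim that

$$\mathbb P(A_{k,t}\cap B_t)\lesssim4^{-k}\alpha^n\qquad(0\le k\le n,\ \ t_0\le t\lesssim1). \tag{A2}$$

Fix a regular environment. Up to exchanging the walks, there are two cases.

1. The site $X_t$ is symmetric, or $X_t\sim X_i$ with $i<t$. This has probability $\lesssim\alpha^n$ by (∗). Given $X$, the event $A_{k,t}$ has probability $\lesssim4^{-k}$.
2. We have $X_t=\bar X'_t$, or $X_t\sim X'_i$ with $i<t$. Together with $A_{k,t}$, this forces the last $k$ letters of $X'_t$ to be symmetric, or to repeat earlier letters, possibly with the players exchanged. That has probability $\lesssim\alpha^k$. Given $X'$, the condition on $X_t$ has probability $\lesssim4^{-n}$.

Since $\alpha^k4^{-n}\le4^{-k}\alpha^n$, Eq. (A2) follows.

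Outside $B_t$, the next letters of the two walks agree with conditional probability $\gamma/4$ if $X_t=X'_t$, and $1/4$ otherwise. With $Q_k(t)=4^k\,\mathbb P(A_{k,t})$, we obtain for $k<n$

$$Q_{k+1}(t+1)=Q_k(t)+(\gamma-1)4^{k-n}Q_n(t)+O(n^C\alpha^n).$$

As $Q_0=1$, iteration gives

$$Q_n(t+n)=1+(\gamma-1)\sum_{k=0}^{n-1}4^{k-n}Q_n(t+k)+O(n^{C+1}\alpha^n).$$

The weights $4^{k-n}$ sum to $(1-4^{-n})/3$, and $|\gamma-1|<3$. Thus the largest deviation of $Q_n$ from $3/(4-\gamma)$ in a block of $n$ times contracts by the factor $|\gamma-1|/3$ from one block to the next, up to an error $\lesssim\alpha^n$. In the first block after $t_0$ it is $\lesssim1$, by Lemma A2. This proves the first limit.

Unless both endpoints lie in $O_t$, the conditional mean of $\xi_{X_t}\xi'_{X'_t}$ given the paths is $u\,\mathbf 1_{X_t=X'_t}$. For the second limit, it therefore suffices to show that

$$\mathbb P(X_t\in O_t,\ X'_t\in O_t)\lesssim4^{-n}\alpha^n. \tag{A3}$$

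Suppose first that $X_t\sim X_i$ for some $i<t$, which has probability $\lesssim\alpha^n$. Condition on $X$ and on the entries it reveals. By Lemma A1, the event $X'_t\in O_t$ then has probability $\lesssim4^{-n}$. The same argument applies with the walks exchanged.

There remains the case $X_t\sim X'_{t-k}$ and $X'_t\sim X_{t-l}$, with $k,l\ge1$. Fix $k$, $l$, and a regular environment. If $l\ge t_0$, condition on $X_{t-l}$, so that the second relation has probability $\lesssim4^{-n}$. Given also $X'$, the first has probability $\lesssim4^{-n}$. The case $k\ge t_0$ is the same.

If $k,l<t_0$, each value of $(X_{t-l},X'_{t-k})$ has probability $\lesssim16^{-n}$. The probability in question is then $\lesssim16^{-n}$ times a sum of four traces

$$\operatorname{tr}\left(M^lI_1M'^{\,k}I_2\right)=\operatorname{tr}\left(M^l(I_1M'I_1)^kI_1I_2\right),$$

where each of $I_1,I_2$ is the identity or the exchange of players. The diagonal entry at $g$ is the probability that $k+l$ steps, obeying (∗), lead from $g$ to $I_1I_2g$. It is at most $\alpha^{\min(k+l,n)}$. If $k+l<n$, such a return forces the first $k+l$ letters of $g$ to determine the rest, so at most $4^{k+l}$ diagonal entries are nonzero. Every trace is therefore at most $(4\alpha)^n$. Summing over $k$ and $l$ proves Eq. (A3). ∎

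To reach the stationary state we use Talagrand's convex-distance inequality [18, Theorem 4.1.1], in the following form. Let $\mathcal G$ be an event of probability at least $1/3$ in a product space, and let $r>0$. For all $\omega$ outside an event of probability $3\exp(-r^2/4)$, and for every nonnegative vector $\ell$, there is $\tilde\omega\in\mathcal G$ with

$$\sum_{g:\ \omega_g\ne\tilde\omega_g}\ell_g\le r\|\ell\|_2 . \tag{A4}$$

Two walks with the same initial law $\pi$, in environments $\omega$ and $\tilde\omega$, can be coupled until they need an entry at which the environments differ. The probability that this happens by time $t$ is at most the left side of Eq. (A4), with

$$\ell_g=\sum_{i=0}^t\left[\pi M^i(g)+\pi M^i(\bar g)\right],\qquad \|\ell\|_2\le2(t+1)\max_{i,g}\sqrt{\pi M^i(g)}, \tag{A5}$$

where $M$ belongs to $\omega$.

**Lemma A4.** *For every $K\geq1$ there is $C$ such that, with probability at least $1-\exp(-n^K)$, we have $\|M^t(h,\cdot)-v\|_1\le\exp(-n^2)$ for all $h$ and all $t\ge n^C$.*

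*Proof.* Let $t_1=3n^2$ and $j=\lceil C_2\ln n\rceil$. Let $\pi_h$ be the law obtained by appending $j$ uniform letters to $h$. By (∗), $\pi_hM^i(g)\le\alpha^j$ for all $i$ and $g$, in every environment.

Put $Z=\|(\pi_h-\pi_{h'})M^{t_1}\|_1$. Apply the Cauchy–Schwarz inequality, and then the first limit in Eq. (A1) with $M'=M$:

$$\mathbb EZ^2\le4^n\,\mathbb E\left\|(\pi_h-\pi_{h'})M^{t_1}\right\|_2^2\to(1-2+1)\,\frac3{4-\gamma}=0 .$$

Hence $\mathcal G=\{Z\le1/2\}$ has probability at least $1/3$.

Let $\ell$ be the sum of the vectors (A5) for $\pi_h$ and $\pi_{h'}$, with $t=t_1$. Changing the environment changes $Z$ by at most twice the left side of Eq. (A4). Choose $C_2$ so large that $\|\ell\|_2\le n^{-K-1}/4$, and take $r=n^{K+1}$. A union bound shows that $Z\le1$ for all pairs $h,h'$, with probability at least $1-\exp(-n^K)$.

Each letter has probability at least $e^2$, so $M^j(h,\cdot)\ge(4e^2)^j\pi_h$. On the event just obtained, any two rows of $M^{j+t_1}$ therefore share mass at least $(4e^2)^j/2$. This is bounded below by an inverse power of $n$. Iterating the resulting contraction polynomially many times proves the lemma. ∎

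*Proof of Theorem 1.* Take a polynomial time $t\ge3n^2$ at which Lemma A4, with $K=2$, applies to both chains. Then

$$\mathbb E[s(\xi,\eta)s(\xi',\eta')]=\mathbb E\left[\xi_{X_t}\xi'_{X'_t}\right]+O(\exp(-n^2)),$$

and Lemma A3 gives Eq. (6).

Now let $Z$ be $s(\xi,\eta)$ or $m(\xi,\eta)$. Fix $K\geq2$, and take a polynomial time $t\geq t_0$ from Lemma A4. Let $\mathcal G$ be the event that the conclusion of that lemma holds and that $Z$ is at most its median.

Given $\omega$ and $\tilde\omega\in\mathcal G$, start both coupled walks from the stationary law $v$ of $\omega$. The first remains stationary, and the second has mixed by time $t$. With $\ell$ from Eq. (A5), it follows that

$$Z(\omega)\le Z(\tilde\omega)+\exp(-n^2)+2\sum_{g:\ \omega_g\neq\tilde\omega_g}\ell_g .$$

On the event of Lemma A2, we have $\|\ell\|_2\lesssim2^{-n}$. Equation (A4), with $r=n^K$, shows that $Z$ exceeds its median by at most $n^C2^{-n}$ outside an event of probability $O(\exp(-n^K))$. The same argument applies to $-Z$. In particular, the mean and the median differ by $\lesssim2^{-n}$.

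Finally, if $X_t$ is not symmetric and $t$ is fresh for $W=\emptyset$, then $\xi_{X_t}$ and $\xi_{X_t}\eta_{\bar X_t}$ have conditional mean zero. There are $2^n$ symmetric sites, so Lemmas A1, A2, and A4 give $\mathbb EZ\lesssim2^{-n}$. As $K$ was arbitrary, $Z$ is tiny. ∎
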